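# A Short Correctness Proof for Receding Horizon Temporal Logic Control of Finite Deterministic Systems, with a Corrected First Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the receding horizon controller of Ding, Lazar and Belta, which collects time-varying rewards on a finite deterministic system subject to a linear temporal logic formula. Their main theorem states that the controller satisfies the formula whenever some trajectory of the system does. As printed, the theorem lacks one condition: the first move must lead to a state of finite energy. We show that this condition can always be met when a satisfying trajectory exists, and that an execution succeeds exactly when it is met. With the condition imposed, we give a short proof of recursive feasibility and correctness for every formula, horizon and reward process. One candidate trajectory serves for all three cases of the controller, and one ranking function gives acceptance.

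## I. Introduction

This paper is concerned with steering a finite transition system so that its infinite behavior satisfies a formula of linear temporal logic (LTL), while rewards are collected as they are observed. Ding, Lazar and Belta [1] proposed a receding horizon controller for this task. It plans $N$ steps ahead on the product of the system with a Büchi automaton, executes one step, and plans again. Each new plan obeys one of three constraints, expressed through the energy function of Ding, Belta and Cassandras [2].

Two things must be proved about such a controller: that it always finds a plan, and that the executed trajectory satisfies the formula. These are Theorems IV.6 and IV.7 of [1]. The argument given there consists of a theorem on the energy function imported from [2], four feasibility lemmas, an induction joining them, and a progress argument in two phases.

The aim of this paper is a simpler proof. Feasibility follows from a single construction that does not depend on which constraint is active. Progress follows from two inequalities for a single function of the plan. The required facts about the energy are derived from its definition, so the only result quoted is the translation of LTL into Büchi automata.

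The statement itself needs a correction. The initial optimization in [1] requires finite energy of the starting state only, and a large reward can then draw the system into a region where the formula cannot be satisfied (Sec. V). We therefore require that the first move also lead to a state of finite energy. Nothing else in the controller is changed, and no hypothesis is added on the system, formula, horizon or rewards. The correction loses nothing, because every execution it excludes halts at time 1 (Cor. IV.3).

The closest earlier work is [1] itself. Our numbering and comments refer to its arXiv text, and we have not examined the journal version [3]. Cai et al. [4] and Li et al. [5] carry the energy function and its constraints over to relaxed and timed specifications. Svoreňová et al. [6] study a different controller and delete in advance the product states that cannot lie on an accepting run, which would also repair the first step of [1]. The techniques we use are classical. Shifting and extending the previous plan is the usual feasibility argument of model predictive control [7], and it is applied in [1] to two of the three cases. Relying on feasibility instead of optimality is the theme of [8], and ranking functions are familiar from Floyd [9]. Our rank merges the two phases of the argument in [1].

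## II. Problem Formulation and Approach

We keep the setting of [1].

**Definition II.1 (Transition system).** A finite deterministic transition system is a tuple $\mathcal T=(Q,q_0,\Delta,\omega,\Pi,h)$. Here $Q$ is a finite set of states, $q_0\in Q$ is initial, and $\Delta\subseteq Q\times Q$ gives every state at least one successor. The map $\omega:\Delta\to(0,\infty)$ assigns weights, and $h:Q\to2^\Pi$ assigns sets of observations. A trajectory is an infinite path $q_0q_1\ldots$ from the initial state. It satisfies an LTL formula $\phi$ over $\Pi$ if the word $h(q_0)h(q_1)\ldots$ does.

At each time the controller chooses the next transition. At time $k$ it sees a reward $R_k(q)$ at each state $q$, taken to be zero outside its sensing range. The functions $R_k$ are arbitrary.

**Problem II.2.** Suppose that some trajectory of $\mathcal T$ satisfies $\phi$. Determine which executions of the controller of [1] continue forever and satisfy $\phi$.

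In Sec. III we choose a successor for each product state of finite energy. In Sec. IV these successors are used to extend plans, and the plans are then ranked.

## III. A Tool for Extending Finite Trajectories

A Büchi automaton $\mathcal B=(S_{\mathcal B},S_{\mathcal B0},2^\Pi,\delta,F_{\mathcal B})$ has a finite state set $S_{\mathcal B}$. It accepts a word $o_0o_1\ldots$ if there are states $s_0\in S_{\mathcal B0}$ and $s_{k+1}\in\delta(s_k,o_k)$ with $s_k\in F_{\mathcal B}$ for infinitely many $k$. For every LTL formula, some Büchi automaton accepts exactly the words that satisfy it [10]. Fix any such automaton for $\phi$.

**Definition III.1 (Product).** The product $\mathcal P$ has states $Q\times S_{\mathcal B}$, initial states $S_{\mathcal P0}=\{q_0\}\times S_{\mathcal B0}$ and accepting states $F_{\mathcal P}=Q\times F_{\mathcal B}$. It has a transition $(q,s)\to(q',s')$, of weight $\omega(q,q')$, whenever $(q,q')\in\Delta$ and $s'\in\delta(s,h(q))$. An accepting trajectory is an infinite path from $S_{\mathcal P0}$ that visits $F_{\mathcal P}$ infinitely often.

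By these definitions, the trajectories of $\mathcal T$ satisfying $\phi$ are exactly the projections of the accepting trajectories of $\mathcal P$.

**Definition III.2 (Energy [1], [2]).** A set $A$ of product states is *self-reachable* if from each of its states a path with at least one transition leads into $A$. Unions of such sets are self-reachable, so $F_{\mathcal P}$ has a largest self-reachable subset $F^\star$. The energy $V(p)$ is the least weight of a path, possibly with no transitions, from $p$ to $F^\star$. It is $\infty$ if there is no such path.

Since weights are positive, $V(p)=0$ exactly when $p\in F^\star$. The next lemma is essentially from [2].

**Lemma III.3.**

1. An accepting trajectory starts at a state of finite energy.
2. Every state $p$ of finite energy has a successor $\sigma(p)$ of finite energy, with $V(\sigma(p))<V(p)$ if $V(p)>0$.

*Proof.* (1) The accepting states on the trajectory form a nonempty self-reachable set, so they lie in $F^\star$.

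(2) Some path with at least one transition leads from $p$ to $F^\star$; for $p\in F^\star$ this is self-reachability. Let $\sigma(p)$ be the second state of such a path of least weight. Then $V(\sigma(p))$ is smaller than the weight of this path, which equals $V(p)$ if $V(p)>0$. ∎

## IV. Main Results: Feasibility and Correctness

### A. Receding horizon controller

Fix a horizon $N\ge1$. A *plan* at a product state $p$, called a predicted trajectory in [1], is a sequence $x=x_1\ldots x_N$ with $p\to x_1\to\cdots\to x_N$. Its reward at time $k$ is the sum of $R_k$ over its projection to $Q$.

Call a plan *viable* if it contains a state of finite energy. Since every state of the plan can be reached from $x_1$, this is equivalent to $V(x_1)<\infty$.

At time $0$, a plan is *admissible* if it is a plan at some $p_0\in S_{\mathcal P0}$ with $V(p_0)<\infty$, and it is viable. Viability is the condition missing from [1, eq. (4)].

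At time $k\ge1$, let $x$ be the previous plan, so that the current state is $p_k=x_1$. A plan $y$ at $p_k$ is *admissible* if it meets the applicable constraint below. These are the constraints of [1, eqs. (7)–(9)].

*Case 1: no state of $x$ has zero energy.* The constraint is
$$V(y_N)<V(x_N).\tag{1}$$

*Case 2: the first state of $x$ with zero energy is $x_i$, where $i\ge2$.* The constraint is
$$V(y_{i-1})=0.\tag{2}$$

*Case 3: $V(x_1)=0$.* The constraint is
$$V(y_N)<\infty.\tag{3}$$

Each constraint places a state of finite energy on $y$. Hence every admissible plan is viable.

### B. Control algorithm and its correctness

> **Algorithm 1** (the algorithm of [1], with a viable first plan)
>
> *Off-line:* Compute $\mathcal B$, $\mathcal P$ and $V$. If no initial state has finite energy, report that no trajectory satisfies $\phi$.
>
> *On-line,* for $k=0,1,2,\ldots$:
> 1. Observe $R_k$.
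> 2. Select an admissible plan of maximal reward, breaking ties arbitrarily. At $k=0$ this includes selecting $p_0$.
> 3. Let $p_{k+1}$ be the first state of this plan, and move $\mathcal T$ to its projection $q_{k+1}$.

**Theorem IV.1 (Recursive feasibility).** *If $V(p_0)<\infty$ for some $p_0\in S_{\mathcal P0}$, then every optimization problem in Alg. 1 has a solution.*

*Proof.* There are finitely many plans, so it suffices to exhibit an admissible one. At time $0$, take $\sigma(p_0)\ldots\sigma^N(p_0)$.

At a later time, the previous plan $x$ is viable. Let $x_j$ be its last state of finite energy, and let $y$ consist of the $N$ states that follow $x_1$ on the infinite path
$$x_1\ \ldots\ x_j\ \ \sigma(x_j)\ \ \sigma^2(x_j)\ \ldots$$

- The state $y_N=\sigma^{N+1-j}(x_j)$ has finite energy, which is (3).
- In Case 2 we have $i\le j$, so $y_{i-1}=x_i$, which gives (2).
- In Case 1, either $V(x_N)=\infty$, or $0<V(x_N)<\infty$ and $y_N=\sigma(x_N)$. Both give (1). ∎

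**Theorem IV.2 (Correctness).** *If some trajectory of $\mathcal T$ satisfies $\phi$, then Alg. 1 runs forever and its trajectory $q_0q_1\ldots$ satisfies $\phi$.*

*Proof.* The algorithm runs forever by Lemma III.3(1) and Thm. IV.1. Define the rank of a plan by
$$\rho(x)=\min\Big(\{\,i: V(x_i)=0\,\}\cup\{N+V(x_N)\}\Big)\in[1,\infty].$$
For consecutive plans $x$ and $y$,
$$\begin{aligned}
\text{Case 1:}&\quad \rho(y)\le N+V(y_N)<N+V(x_N)=\rho(x),\\
\text{Case 2:}&\quad \rho(y)\le i-1<i=\rho(x).
\end{aligned}$$
Since $\rho$ takes finitely many values, Case 3 must occur infinitely often. Thus $p_k\in F^\star\subseteq F_{\mathcal P}$ for infinitely many $k$. The trajectory $p_0p_1\ldots$ is accepting, so its projection satisfies $\phi$. ∎

This completes the proof of the main theorem. It also settles Prob. II.2 for the uncorrected algorithm.

**Corollary IV.3 (The algorithm as printed).** *Suppose that some trajectory of $\mathcal T$ satisfies $\phi$, and run Alg. 1 without requiring viability at time $0$, as in [1]. If $V(p_1)<\infty$, the execution continues forever and satisfies $\phi$. If $V(p_1)=\infty$, there is no admissible plan at time $1$.*

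*Proof.* If $V(p_1)<\infty$, the first plan is viable, so the execution is also an execution of Alg. 1. If $V(p_1)=\infty$, every state reachable from $p_1$ has infinite energy, so no plan at $p_1$ is viable. ∎

### C. Discussions

The separate feasibility lemmas become unnecessary because the old plan is cut at its last state of finite energy. The proofs of Lemmas IV.2 and IV.3 in [1] instead extend it from $x_N$. That requires $V(x_N)<\infty$, which neither the initial problem nor (2) guarantees.

Optimality is not used in Thms. IV.1 and IV.2. Both therefore hold for any rule that selects an admissible plan.

The rank also bounds the time between visits to $F^\star$. If $V$ takes $d$ distinct positive finite values, then $\rho$ takes at most $N+d$ finite values. Let $1\le k<l$ be consecutive times at which the execution is in $F^\star$. The plan chosen at time $k$ has finite rank by (3), and the plans chosen at times $k,\ldots,l-1$ have strictly decreasing ranks. Hence $l-k\le N+d$.

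## V. Case Study: Failure of the Uncorrected First Step

We show that the second alternative of Cor. IV.3 occurs for every horizon $N$, whichever automaton is chosen for the formula. Let $\mathcal T$ consist of two branches,
$$q_0\to g_1\to\cdots\to g_N,\qquad q_0\to b_1\to\cdots\to b_N,$$
with self-loops at $g_N$ and $b_N$ and unit weights. Set $h(g_N)=\{a\}$ and $h(q)=\emptyset$ elsewhere, and let $\phi=\mathsf G\,\mathsf F\,a$ ("$a$ holds infinitely often"). All rewards are visible. They equal $2$ at each $b_i$ and $1$ elsewhere.

The first branch satisfies $\phi$. It therefore lifts to an accepting trajectory $(q_0,s_0)(g_1,s_1)\ldots$, and $V(q_0,s_0)<\infty$ by Lemma III.3(1). On both branches the first $N$ letters read by the automaton are $\emptyset$, so $(b_1,s_1)\ldots(b_N,s_N)$ is a plan at $(q_0,s_0)$. Its reward is $2N$, whereas every plan along the first branch has reward $N$.

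The uncorrected controller thus moves to $b_1$, after which $a$ can never be observed. By Cor. IV.3, $V(p_1)=\infty$ and the controller halts at time $1$. This contradicts Theorems IV.6 and IV.7 of [1] as printed. The error is in the proof of the former, which asserts that every successor of a state of finite energy has finite energy. On the same example, Alg. 1 moves to $g_1$ and satisfies $\phi$.

## VI. Conclusion and Final Remarks

When a satisfying trajectory exists, the controller of [1] succeeds exactly when its first plan is viable, and a viable first plan is always available. The proof has two steps. Cutting a viable plan at its last state of finite energy and extending it along shortest paths yields an admissible next plan. The rank of the plan then falls at every time $k\ge1$ spent outside $F^\star$, which forces infinitely many accepting visits.
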